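# An Exponential Lower Bound for Limited-Recall Egalitarian Search in Long-Horizon Repeated Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The FolkEgal algorithm locates the egalitarian equilibrium of a repeated two-player stochastic game by solving a sequence of weighted MDPs. It computes each weight from two earlier payoff points. We show that no other formula for the weight makes the number of MDPs polynomial in the number $m$ of state-action pairs alone. More generally, let a search compute each weight by an arbitrary function of $r$ earlier payoff points and $B$ further bits, and output a mixture of the points it finds. For every $r$ and $B$, there are games with discount $\gamma$ very close to 1 on which it must solve $2^{\Omega(m/r)}$ MDPs, even to reach constant error. The dependence on the error, in contrast, can be reduced exponentially. Given the disagreement point and an exact solver that accepts negative weights, a search with $r=2$ reaches error $\epsilon$ with $O(m\log(m/(1-\gamma))+m\log\log(1/\epsilon))$ MDPs.

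## 1 Problem Statement

In a two-player stochastic game (Shapley, 1953), the current state and the players' joint action determine a utility for each player and a distribution over next states. A round begins in a fixed start state and survives each step with probability $\gamma<1$. We call $H=1/(1-\gamma)$ the *horizon*. All one-step utilities lie in $[-1,1]$. The *size* $m$ of the game is the number of pairs consisting of a state and a joint action available there.

In the repeated game, rounds are played forever and each player cares about its average payoff per round. Let $X\subseteq\mathbb R^2$ be the set of feasible payoffs, and let $v$ be the *disagreement point*, the pair of minimax values. By the folk theorem, any point of $X$ that exceeds $v$ in both coordinates is a Nash equilibrium payoff. The *egalitarian value* is

$$e^*=\max_{p\in X}\ \min\nolimits_v(p),\qquad \min\nolimits_v(p)=\min(p_1-v_1,\ p_2-v_2).$$

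Building on Littman and Stone (2005), Munoz de Cote and Littman (2008) gave an algorithm, FolkEgal, that approximates an equilibrium with this value. Its search routine, EgalSearch, sees the game through calls to $\mathrm{MDP}(w)$. Such a call finds a pure stationary strategy profile whose payoff $p$ maximizes $\sigma_w(p)=wp_1+(1-w)p_2$. We call $p$ the *answer*. EgalSearch holds two answers $L$ and $R$, and next tries the weight $\mathrm{Balance}(L,R)$ at which they tie. After $O(\log H+\log(1/\epsilon))$ calls, a mixture of two answers is within $\epsilon$ of $e^*$.

We ask whether a better choice of weights could remove either logarithm, at a price polynomial in $m$. The following definition allows any formula in place of Balance.

**Definition.** An *$(r,B)$-search* has a family of at most $2^B$ real-valued functions, each taking at most $r$ points of the plane. Every weight it uses is the value of one of these functions on earlier answers. It outputs a mixture of its answers.

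The functions need not be continuous or computable. They may depend on $m$, $\gamma$, $v$ and $\epsilon$, but not on the rest of the game. There is no restriction on how the function and its arguments are selected at each call. The $B$ bits could hold counters, coin flips, rounded copies of other answers, or fresh advice from someone who knows the game. EgalSearch is a $(2,2)$-search, with functions $0$, $1$ and Balance. The first $T$ calls of bisection form a $(0,T+1)$-search.

**Theorem 1.** *Let $n,r\ge1$ and $B\ge0$ be integers. Put*

$$N=2^{n+1}+1,\qquad M=2^B(100\,rN^2)^r,$$

*and take any discount with $H\ge M^{2N+2}$. For every $(r,B)$-search there is a game with this discount, with $v=(0,0)$, and of size $m=2r(3n+4)+n+10$, in which every mixture $p$ of the first $N$ answers has $\min_v(p)<e^*-1$. This holds for arbitrary real weights and any tie-breaking by the solver.*

Since $m\le25rn$, the number of calls exceeds $2^{m/(25r)}$. It is exponential for fixed $r$ and superpolynomial whenever $r=o(m/\log m)$. Extra bits increase the horizon that the theorem needs, but they change neither the size of the game nor the number of calls.

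The theorem can also be read in terms of $H$. Fix $r$. With $B=O(1)$, games of size $O(\log\log H)$ force $\Omega(\log H/\log\log H)$ calls, which nearly matches the bound for EgalSearch. If the first $T$ calls may use $O(T)$ bits, such games still force $\Omega(\sqrt{\log H})$ calls.

The other logarithm behaves differently.

**Theorem 2.** *Suppose $v$ is given and $\mathrm{MDP}(w)$ is solved exactly for every real $w$. For $0<\epsilon\le1$, put $\ell=\log(2mH)+\log\log(4/\epsilon)$. There is a $(2,O(\ell))$-search that makes $O(m\ell)$ calls and returns a mixture $p$ of at most two answers with $\min_v(p)\ge e^*-\epsilon$.*

Theorem 1 concerns the egalitarian point and searches of the kind just defined. It is not a lower bound for algorithms that work directly on the transition table, or for finding an arbitrary equilibrium.

## 2 Background

This section collects the facts we use and describes related bounds.

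### 2.1 Markov Decision Processes

We rely on three standard facts (Puterman, 1994).

1. The set $X$ is the convex hull of the payoffs of pure stationary profiles. It contains the payoff of every randomized, history-dependent joint policy.
2. For each $w$, some pure stationary profile is optimal from every state. The optimal values $V_w(s)$ and $Q_w(s,a)$ are continuous in $w$.
3. A policy falls short of the optimal value by $\sum_{s,a}\mu(s,a)\,(V_w(s)-Q_w(s,a))$, where $\mu(s,a)$ is the expected number of times it uses $(s,a)$ in a round.

### 2.2 Other Bounds for Weighted Search

EgalSearch follows one branch of the chord method for two-objective problems (Daskalakis et al., 2016). When one endpoint stays fixed, it is the Newton–Dinkelbach method. Over sets of 0/1 vectors, that method takes a number of steps polynomial in the dimension (Radzik, 1992; Dadush et al., 2020).

The classical lower bounds against all searches (Nemirovski & Yudin, 1983; Daskalakis et al., 2016) let an adversary build an arbitrary convex curve. Written directly as a game, such a curve needs one action per vertex, so the resulting bound is at most linear in $m$.

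Small linear programs can nevertheless bend at exponentially many scales (Allamigeon et al., 2018). The closest earlier result is a recent preprint (arXiv:2612.34243), which proves that MDPs can have exponential straight line complexity when the discount is part of the input. We do not claim the existence of such MDPs as new. These results defeat interior point methods, which must follow a path. A weighted search is free to jump, and a regular pattern of vertices tells it where to jump. Our task is to build a small game in which no $r$ vertices give the pattern away.

We borrow three ideas. The ladders of Section 3 are a hyperbolic version of the logarithmic-size description of regular polygons due to Ben-Tal and Nemirovski (2001). Hiding a number from any $r$ observations by polynomial interpolation is the principle of secret sharing (Shamir, 1979). Section 6 charges progress to the action that contributes most to a policy's loss, as in Ye's (2011) analysis of policy iteration.

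## 3 Game Description

The game has a hidden number $\omega$ and payoff points $P_N,\dots,P_0$. Obtaining $P_k$ requires a weight close to $\omega$, and each decrease of $k$ requires about $M$ times more precision. The point $P_k$ reveals $\omega$ plus an error term. Further hidden numbers $\theta_0,\dots,\theta_{r-1}$ prevent any $r$ of these errors from being cancelled against each other.

Fix the parameters of Theorem 1, and let $\omega,\theta_0,\dots,\theta_{r-1}\in[0,\frac12]$. Put

$$\zeta=1+\frac1{2rN},\qquad \eta=M^{-N-1},\qquad M_j=M\zeta^j .$$

Note that $\zeta^{rN}<2$. For $0\le j<r$ and $0\le k\le N$, define the vector

$$u_{j,k}=\bigl(M_j^{-k},\ (1+\theta_j)M_j^{k}\bigr).$$

Utilities are zero unless stated otherwise. Player 1 makes every choice after the first step.

**Opening.** In the start state each player chooses *in* or *out*. If either chooses out, play moves to an absorbing *sink*. Otherwise it moves with equal probability to an absorbing *bonus* state or to a *gate*. At the gate, Player 1 moves to the sink or to the *root*. Choosing out guarantees a player 0 and holds the opponent to 0, so $v=(0,0)$.

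**Root.** Player 1 chooses a parity $e\in\{0,1\}$. Play then enters ladder $(j,e)$, with $j$ uniform in $\{0,\dots,r-1\}$.

**Ladders.** Each ladder $(j,e)$ has its own states $a_0,\dots,a_{n+1}$ and $b_0,\dots,b_n$, and is entered at $a_{n+1}$. All ladders share idle states $o_0,\dots,o_{n-1}$. For $i\ge1$:

- From $a_i$, Player 1 moves to $a_{i-1}$ or to $b_{i-1}$.
- From $b_i$, play moves to each of $a_{i-1}$ and $b_{i-1}$ with probability $1/(M_j^h+M_j^{-h})$, where $h=2^{n+1-i}$. With the remaining probability it moves to $o_{i-1}$.
- From $o_i$, play moves to $o_{i-1}$.

**Leaves.** The states $a_0$, $b_0$ and $o_0$ are *leaves*. Their *labels* are $u_{j,e}$, $u_{j,e+2^{n+1}}$ and $(0,0)$, respectively. A leaf with label $(x,y)$ pays the players

$$(1-\omega-\eta y,\ \ -\omega-\eta y).$$

Play then moves to the sink with probability $\eta x$, and otherwise returns to the root. Every label has $x\le1$ and $\eta y\le3/M$, so the probabilities and utilities are in range.

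**Bonus.** Define

$$q=\frac{\gamma^{-(n+3)}-1}{\eta},\qquad D(x)=\frac{\gamma}{2\eta(q+x)},\qquad D_0=D(1).$$

The bound on $H$ gives $\gamma^{-(n+3)}-1\le2(n+3)/H\le M^{-2N-1}$. Therefore

$$0<q\le M^{-N},\qquad \frac{\gamma}{4\eta}\le D_0\le\frac{\gamma H}{2}. \tag{1}$$

The bonus state pays $(1-D_0/(\gamma H),\,1)$ at every step.

Each of the $2r$ ladders has $3n+4$ state-action pairs. The idle states have $n$, and the other five states have 10. This is the size stated in Theorem 1.

## 4 Game Analysis

We first determine the possible answers, and then show that a search must find them one at a time. Define

$$(x_k,y_k)=\frac1r\sum_{j=0}^{r-1}u_{j,k},\qquad D_k=D(x_k),\qquad w_k=\omega+\eta y_k .$$

This agrees with the earlier $D_0$, since $x_0=1$. From $\zeta^{rN}<2$ and (1),

$$\tfrac12M^{-k}\le x_k\le M^{-k},\qquad M^k\le y_k\le3M^k,\qquad \frac{D_{k+1}}{D_k}=\frac{q+x_k}{q+x_{k+1}}\ge\frac M4\ge2. \tag{2}$$

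In particular, $0<w_0<w_1<\dots<w_N<1$.

**Claim 1**: *Over all pure stationary profiles, the expected labels of the leaf reached from the root, ignoring discounting, are exactly the vectors $\frac1r\sum_j u_{j,k_j}$ in which $k_0,\dots,k_{r-1}\in\{0,\dots,N\}$ have a common parity.*

*Proof.* The vectors satisfy

$$u_{j,k-h}+u_{j,k+h}=(M_j^h+M_j^{-h})\,u_{j,k}.$$

Consider ladder $(j,e)$. Suppose the expected labels from $a_{i-1}$ and $b_{i-1}$ are $u_{j,k-h}$ and $u_{j,k+h}$ in some order, with $h=2^{n+1-i}$. This is true for $i=1$. By the identity, the expected label from $b_i$ is $u_{j,k}$. The expected label from $a_i$ is whichever endpoint Player 1 chooses.

Thus each choice selects one half of the current interval of indices. After $n$ choices the interval has length 2, and $a_{n+1}$ selects one of its ends. The possible results are exactly the indices $e,e+2,\dots,e+2^{n+1}$. Choices in different ladders are independent, and the root averages over $j$. ∎

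We can now compute payoffs. Let $E$ be the payoff when both players choose in and Player 1 moves from the gate to the sink. Then

$$\sigma_w(E)=\tfrac12\gamma H-\tfrac12wD_0 .$$

Suppose instead that Player 1 moves to the root and that the expected label is $(x,y)$. A pass from root to root takes $n+3$ steps, so the weighted value $V$ of the root satisfies

$$V=\gamma^{n+2}(w-\omega-\eta y)+\gamma^{n+3}(1-\eta x)V.$$

The root contributes $\gamma^2V/2$ to the value of the start state. The resulting payoff $p$ therefore has

$$\sigma_w(p)=\sigma_w(E)+D(x)\,(w-\omega-\eta y). \tag{3}$$

Let $P_k$ be the payoff for the label $(x_k,y_k)$, so that

$$\sigma_w(P_k)=\sigma_w(E)+D_k(w-w_k). \tag{4}$$

Neither $E$ nor $D_k$ depends on the hidden numbers. So $P_k$ depends on them only through $w_k$.

By (4), the midpoint of $E$ and $P_0$ gives both players $\frac12\gamma H-\frac12w_0D_0$. This is positive by (1).

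**Claim 2**: *For every real $w$, each possible answer to $\mathrm{MDP}(w)$ is one of $E,P_0,\dots,P_N$. If it is $P_i$ with $i<N$, then $0\le w-\omega\le6\eta M^{i+1}$.*

*Proof.* The payoff $(0,0)$ loses to the midpoint of $E$ and $P_0$ at every weight.

Next take a label $(x,y)$ from Claim 1 whose indices are not all equal, and let $k$ be the smallest of them. The indices share a parity, so the largest is at least $k+2$. Since $M>3r$,

$$x\ge\frac{M^{-k}}{2r}>x_{k+1},\qquad y\ge\frac{M^{k+2}}r>y_{k+1}.$$

If $w-\omega-\eta y<0$, then $E$ is strictly better by (3). Otherwise $P_{k+1}$ is strictly better, because it increases both factors of the last term of (3). This proves the first statement.

Suppose $P_i$ is optimal. Comparing it with $E$ gives $w\ge w_i\ge\omega$. Comparing it with $P_{i+1}$ gives

$$D_{i+1}(w-\omega-\eta y_{i+1})\le D_i(w-w_i)\le\tfrac12D_{i+1}(w-\omega).$$

Hence $w-\omega\le2\eta y_{i+1}\le6\eta M^{i+1}$. ∎

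This claim is the reason for having two parities. Profiles whose ladders disagree could expose the individual $\theta_j$. Each such profile is hidden behind a point of the other parity.

**Claim 3**: *Every mixture $p$ of $E,P_1,\dots,P_N$ has $\min_v(p)<e^*-1$.*

*Proof.* By (4), none of these points beats $E$ at the weight $w_1\in[0,1]$. So

$$\min\nolimits_v(p)\le\sigma_{w_1}(p)\le\tfrac12\gamma H-\tfrac12w_1D_0 .$$

The midpoint of $E$ and $P_0$ exceeds this bound by $\frac12D_0(w_1-w_0)$. By (1) and (2), that difference is at least $\gamma(M-3)/8>1$. ∎

It remains to hide $P_0$. Call $(\omega,\theta_0,\dots,\theta_{r-1})$ the *hidden vector*. Each $w_i$ is an affine function of it. Put

$$\lambda=7r^2(6rN)^{r-1}/M.$$

**Claim 4**: *Let $2\le k\le N+1$, and let $S\subseteq\{k,\dots,N\}$ have at most $r$ elements. There is a rational vector $\Delta$ with $\|\Delta\|_\infty\le\lambda$ whose addition to the hidden vector raises $\omega$ by $7\eta M^{k-1}$ and leaves $w_i$ unchanged for every $i\in S$.*

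*Proof.* We have

$$w_i=\omega+\frac{\eta M^i}{r}\sum_{j=0}^{r-1}(1+\theta_j)(\zeta^i)^j .$$

So it suffices to change the $\theta_j$ by the coefficients of a polynomial $F$ of degree less than $r$ with

$$F(\zeta^i)=-7rM^{k-1-i}\qquad(i\in S).$$

Take the Lagrange interpolant, or $F=0$ if $S$ is empty. The prescribed values have magnitude at most $7r/M$. The nodes $\zeta^i$ lie in $[1,2]$ and are at least $1/(2rN)$ apart. Each linear factor of a Lagrange basis polynomial therefore has coefficients of total magnitude at most $6rN$.

There are at most $r$ basis polynomials, each with at most $r-1$ factors. Thus every coefficient of $F$ is at most $\lambda$ in magnitude. The change in $\omega$ is at most $7/M\le\lambda$. ∎

**Claim 5**: *For every $(r,B)$-search, some hidden vector has the following property. Whenever a weight is computed from points among $E,P_k,\dots,P_N$, its answer is among $E,P_{k-1},\dots,P_N$. Here $1\le k\le N+1$, and $k=N+1$ means that no $P_i$ is used.*

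*Proof.* A *situation* consists of one of the search's functions and a list of the names, from $E,P_0,\dots,P_N$, of its arguments. There are at most $2^B(N+3)^r$ situations. The *level* of a situation is the least index it names, or $N+1$ if it names none.

Call a hidden vector *bad* for a situation of level $k\ge2$ if the resulting weight satisfies

$$0\le w-\omega\le6\eta M^{k-1}.$$

By Claim 2, an answer $P_i$ with $i\le k-2$ is possible only at a bad vector. It therefore suffices to find a vector that is bad for no situation.

Claim 4 supplies a vector $\Delta$ for each situation of level at least 2. Choose an even integer $A$ such that all these vectors lie in the lattice $A^{-1}\mathbb Z^{r+1}$. Let $\Theta$ be the set of lattice points in $[0,\frac12]^{r+1}$. Fix a situation, and let $Z\subseteq\Theta$ be its set of bad vectors.

1. No two members of $Z$ differ by a nonzero integer multiple of $\Delta$. Such vectors would give the function identical arguments, and hence the same $w$. But their values of $\omega$ would differ by at least $7\eta M^{k-1}$, so they could not both be bad.
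2. The translates $Z+t\Delta$, for integers $0\le t\le1/(2\lambda)$, are therefore disjoint. There are at least $1/(2\lambda)$ of them. They lie in $[-\frac12,1]^{r+1}$, which contains at most $3^{r+1}|\Theta|$ lattice points.

It follows that $|Z|\le2\lambda\,3^{r+1}|\Theta|$. Since $N\ge5$, the fraction of $\Theta$ that is bad for some situation is at most

$$2^B(2N)^r\cdot2\lambda\,3^{r+1}=\frac{7r}{N}\cdot\frac{2^B(36rN^2)^r}{M}\le\frac{2^B(72rN^2)^r}{M}<1. \qquad∎$$

The claims now prove Theorem 1. Use the hidden vector from Claim 5, and track the least index among the answers so far. It starts at $N+1$ and falls by at most one per call. The first $N$ answers therefore omit $P_0$, and Claim 3 applies. ∎

On these games, the limit of $r$ points is exact. The weights 0 and 1 return $E$ and some $P_k$. By (4), when $k>0$ the weight $\mathrm{Balance}(E,P_k)=w_k$ returns a point of smaller index. So $r+2$ calls reveal either $P_0$ or $r+1$ distinct numbers

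$$w_i=\omega\cdot1^i+\frac\eta r\sum_j(1+\theta_j)M_j^i .$$

These equations determine the hidden vector. Indeed, a dependence among them would give a nonzero polynomial with at most $r+1$ terms and the $r+1$ positive roots $1,M_0,\dots,M_{r-1}$, contrary to Descartes' rule of signs. One more call, at $w_1$, returns $P_0$. Thus a search that may combine $r+1$ points solves these games in $r+3$ calls.

## 5 Algorithm Description

We turn to Theorem 2. For an arbitrary game, define

$$d(p)=(p_1-v_1)-(p_2-v_2),\qquad \varphi(w)=\max_{p\in X}\sigma_w(p-v).$$

The function $\varphi$ is convex, and an answer $p$ at $w$ gives a subgradient $d(p)$. Also, $e^*\le\varphi(w)$ for every $w\in[0,1]$.

The search starts with the weights 0 and 1. If the first answer has $d\ge0$, then its $\min_v$ equals $\varphi(0)$, so it is optimal. The same holds for the second answer if it has $d\le0$. Otherwise $\varphi$ has a global minimizer $w^*\in[0,1]$, which we fix.

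Any later answer with $d=0$ has $\min_v$ equal to $\varphi(w^*)$, and the search returns it at once. Every other call compares $w$ with $w^*$: if $d<0$ then $w\le w^*$, and if $d>0$ then $w\ge w^*$.

Put

$$K=4mH,\qquad J=\lceil\log_2(17K)\rceil,\qquad I=\lceil\log_2(12H/\epsilon)\rceil,\qquad\delta=2^{-I}.$$

Figure 1 gives the rest of the search. It differs from EgalSearch by deliberately stepping away from $w^*$ on both sides before applying Balance. The routine Intersect returns the mixture of its arguments that has $d=0$.

```
Define StraddleSearch:
    Let c := 0, h := 1
    While h > δ:
        // w* lies in [c - h, c + h]
        Bisect [c - h, c + h] J times, keeping w*,
            to obtain [lo, hi]
        Let β := hi - lo
        Let L := MDP(lo - β), R := MDP(hi + β)
        Let c := Balance(L, R)
        Let h := Radius(c)
    Return Intersect(MDP(c - 2δ), MDP(c + 2δ))
```

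Figure 1: A search with doubly logarithmic dependence on the error.

The routine $\mathrm{Radius}(c)$ estimates $|c-w^*|$, given that this distance is at most 1. Say that an exponent $i$ *passes* if the calls at $c-2^{-i}$ and $c+2^{-i}$ return $d<0$ and $d>0$, respectively. Passing implies $|c-w^*|\le2^{-i}$, and failing implies $|c-w^*|\ge2^{-i}$.

Treat 0 as passing. Binary search over $\{0,\dots,I\}$ uses $O(\log I)$ calls to find a passing $i$ such that $i=I$ or $i+1$ fails. Radius returns $h=2^{-i}$, which satisfies

$$|c-w^*|\le h\le\max(\delta,\ 2|c-w^*|). \tag{5}$$

## 6 Algorithm Analysis

We show that the loop runs at most $m+1$ times. Define the *gap* of a point and the growth of $\varphi$ around $w^*$ by

$$g(p)=\varphi(w^*)-\sigma_{w^*}(p-v),\qquad \psi(u)=\max\{\varphi(w^*-u),\varphi(w^*+u)\}-\varphi(w^*).$$

For $u\ge0$, the function $\psi$ is nondecreasing, and every $p\in X$ satisfies

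$$\psi(u)\ge u\,|d(p)|-g(p). \tag{6}$$

The *loss* of a state-action pair is $\Lambda(s,a)=V_{w^*}(s)-Q_{w^*}(s,a)$. Suppose a pair has positive loss but is optimal at some weight. Its *threshold* is the least distance from $w^*$ to such a weight. By continuity, this distance is attained and positive. There are at most $m$ thresholds.

**Claim 6**: *If $p$ is an answer at $w$ and $g(p)>0$, then some threshold $t\le|w-w^*|$ satisfies $g(p)\le\psi(Kt)$.*

*Proof.* Let $\pi$ be the returned profile, with visit counts $\mu$. Since $g(p)=\sum\mu\Lambda$, some pair $(s,a)$ has $\mu(s,a)\Lambda(s,a)\ge g(p)/m$. Write $\Lambda$ for its loss. The pair is used by an optimal policy at $w$, so it has a threshold $t\le|w-w^*|$.

Let $\rho$ be the probability that $\pi$ reaches $s$ before the round ends. Then $\rho\le\mu(s,a)\le\rho H$, so $\rho\Lambda\ge g(p)/(mH)$.

Let $\pi^*$ be optimal from every state at $w^*$. Let $\pi'$ use $a$ at $s$ and be optimal from every state at a weight $w'$ with $|w'-w^*|=t$. Starting from $s$, suppose $\pi'$ falls short of $\pi^*$ by $G$ at the weight $w^*$. Suppose also that it exceeds $\pi^*$ by $C$ in the expected difference between the two players' payoffs. We have $G\ge\Lambda$. Optimality at $w'$ gives $(w'-w^*)C\ge G$, so $|C|\ge G/t$.

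Consider two policies that follow $\pi$ until $s$ is first reached.

1. The first then switches to $\pi^*$. Its gap is at most $g(p)-\rho\Lambda$.
2. The second switches to $\pi'$ with probability $\Lambda/G$, and otherwise to $\pi^*$. Its gap is larger by $\rho\Lambda$, and so is at most $g(p)$.

Their values of $d$ differ by

$$\rho\,\frac{\Lambda}{G}\,|C|\ge\frac{\rho\Lambda}{t}\ge\frac{g(p)}{mHt}.$$

One of them therefore has $|d|\ge g(p)/(2mHt)$. Applying (6) to its payoff with $u=Kt$ gives $\psi(Kt)\ge2g(p)-g(p)$. ∎

**Claim 7**: *In an iteration of the loop, let $t$ be the largest threshold not exceeding $2\beta$, or 0 if there is none. The new center satisfies $|c-w^*|\le2Kt$.*

*Proof.* The weights that produce $L$ and $R$ lie on opposite sides of $w^*$, at distances between $\beta$ and $2\beta$. The tie weight $c$ lies between them. So $|c-w^*|\le2\beta\le1$, as Radius requires. If $Kt>\beta$, this already proves the claim.

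Solving the equation that defines Balance gives

$$c-w^*=\frac{g(R)-g(L)}{d(R)-d(L)}.$$

If $t=0$, both gaps vanish by Claim 6, and $c=w^*$.

In the remaining case, put $u=Kt\in(0,\beta]$. By Claim 6, both gaps lie in $[0,\psi(u)]$. Both weights are at least $u$ from $w^*$, so convexity gives $d(R)-d(L)\ge\psi(u)/u$. Hence $|c-w^*|\le u$. ∎

We can now prove Theorem 2. If the loop continues after an iteration, then (5) and Claim 7 give $t>0$ and $h\le4Kt$. In the next iteration,

$$2\beta=4h/2^J<t.$$

So $t$ strictly decreases from one iteration to the next, and there are at most $m+1$ iterations. Each makes $O(J+\log I)=O(\ell)$ calls.

At exit, $|c-w^*|\le\delta$. The last two weights lie on opposite sides of $w^*$ and within $3\delta$ of it. An answer $p$ at either weight $w$ has

$$g(p)\le d(p)(w-w^*)\le4H\cdot3\delta\le\epsilon .$$

Their mixture with $d=0$ therefore has $\min_v$ at least $\varphi(w^*)-\epsilon\ge e^*-\epsilon$.

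Finally, every weight has the form $c+i2^{-j}$. Here $c$ is 0 or the Balance of two answers, and $i,j$ are integers with $|i|=O(2^J)$ and $0\le j\le I+J$. The procedure is thus a $(2,O(\ell))$-search. ∎

## 7 Future Work

For searches of the kind studied here, the dependence on accuracy can be made doubly logarithmic, while a power of $\log H$ is unavoidable if $r$ is fixed and memory grows at most linearly with the number of calls. Three questions remain. We do not know whether the bound $2^{\Omega(m/r)}$ can be raised to $2^{\Omega(m)}$ when $r$ is a small constant fraction of $m$. Theorem 1 does not cover searches whose exact real registers accumulate information from more than $r$ answers. It is also unclear whether the $\log\log(1/\epsilon)$ term in Theorem 2 can be removed while $r$ stays constant.
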